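# A short proof for robust submodular maximization under matroid constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pokutta, Singh and Torrico showed that the minimum of $k$ monotone submodular functions can be maximized over a matroid to within a factor $1-\epsilon$, if the output may be a union of $\lceil\log\frac{2k}{\epsilon}/\log(2-\delta)\rceil$ independent sets. We prove this theorem directly from the definitions. Sorting an optimal solution and applying the augmentation axiom shows, in one chain of inequalities, that each greedy round halves the total deficit of the objectives. No approximation theorem or basis exchange is used. The same argument gives a rank-independent number of function calls, with a better bound than the original one.

## 1 Introduction

Many selection tasks ask for a single set that serves several purposes. One placement of sensors, for example, may have to be informative about temperature, humidity and light. Robust submodular maximization models this by judging a set according to the worst of several objectives with diminishing returns. Writing $A+e$ for $A\cup\{e\}$, we call $f:2^V\to\mathbb R_+$ *monotone* if $f(A)\le f(B)$ whenever $A\subseteq B$. We call it *submodular* if $f(A+e)-f(A)\ge f(B+e)-f(B)$ whenever $A\subseteq B$ and $e\notin B$.

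This note has two contributions: (a) a short, self-contained proof of the bi-criteria theorem of Pokutta et al. (2018), and (b) a lazy implementation, analyzed in the same way, that improves their bound on function calls.

### 1.1 Problem Formulation

Let $f_1,\dots,f_k:2^V\to\mathbb R_+$ be monotone and submodular, with $|V|=n$. Let $(V,\mathcal I)$ be a matroid, whose independent sets we call *feasible*. Thus $\mathcal I$ is nonempty, is closed under taking subsets, and satisfies the *augmentation axiom*: if $S,T\in\mathcal I$ and $|S|<|T|$, then $S+e\in\mathcal I$ for some $e\in T\setminus S$. The benchmark is

$$\mathrm{OPT}:=\max_{S\in\mathcal I}\ \min_{i\in[k]}f_i(S).\tag{1}$$

We look for a union of few feasible sets on which every $f_i$ is nearly $\mathrm{OPT}$ or more. The functions and the matroid are given by oracles, and arithmetic operations have unit cost. One *function call* evaluates $f_1,\dots,f_k$ on one set.

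If $\mathcal I=\{\emptyset\}$, the empty set solves the problem. Otherwise, by monotonicity, (1) has a nonempty optimal solution. We fix one and call it $O$.

### 1.2 Related Work

Krause et al. (2008) treated cardinality constraints by guessing the optimum and truncating every objective at the guess. This turns (1) into a submodular cover problem in the sense of Wolsey (1982), where it is customary to track what remains to be covered. Anari et al. (2019) handled matroids by repeating the greedy algorithm of Fisher et al. (1978). Their argument implies Theorem 1 below and is the simplest earlier proof that we know. Pokutta et al. (2018) substituted the threshold greedy of Badanidiyuru and Vondrák (2014), which makes the number of function calls independent of the rank. Feldman and Kuhnle (2025, Theorem 4.35) also analyze repeated greedy, for a single objective.

Algorithm 1 below is the algorithm of Anari et al. in different notation, and the use of singleton values to locate $\mathrm{OPT}$ is theirs too. The factor two in Proposition 1 is that of Fisher et al. We prove it by adapting the classical sorting argument for linear weights (Rado, 1957; Gale, 1968; Edmonds, 1971). Lazy evaluation is due to Minoux (1978). Upper bounds that shrink geometrically and persist between passes were used by Buchbinder et al. (2015, Algorithm 2).

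### 1.3 Our Results and Contributions

Fix a *target* $\gamma\ge0$ and write $x^+=\max\{x,0\}$. Define the *deficit* of a set and the *gain* of an element by

$$D(A):=\sum_{i\in[k]}\bigl(\gamma-f_i(A)\bigr)^+,\qquad \Delta_A(e):=D(A)-D(A+e).$$

The algorithm builds one feasible set $S_\tau$ per round and keeps the union of these sets in $A$. During round $\tau$, an element $e$ is *available* if $e\notin S_\tau$ and $S_\tau+e\in\mathcal I$.

> **Algorithm 1: Repeated Greedy**
>
> Set $A\leftarrow\emptyset$. For $\tau=1,\dots,\ell$:
> 1. Set $S_\tau\leftarrow\emptyset$.
> 2. While some element is available, pick an available $e$ with the largest gain $\Delta_A(e)$ and add it to $S_\tau$ and to $A$.
>
> Return $A=S_1\cup\dots\cup S_\ell$.

**Proposition 1.** *If $\gamma\le\mathrm{OPT}$, then every round of Algorithm 1 at least halves $D(A)$.*

Running the algorithm on polynomially many targets and keeping the best output gives the main result.

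**Theorem 1** (Pokutta et al., 2018, Theorem 1). *Let $0<\epsilon,\delta<1$ and $\ell=\lceil\log\frac{2k}{\epsilon}/\log(2-\delta)\rceil$. In polynomial time one can find $S_1,\dots,S_\ell\in\mathcal I$ whose union $S^{\mathrm{ALG}}$ satisfies*

$$f_i(S^{\mathrm{ALG}})\ge(1-\epsilon)\,\mathrm{OPT}\qquad\text{for all }i\in[k].$$

The algorithm of Pokutta et al. has the further merit of using only $O(\frac{n\ell}{\delta}\log\frac n\delta)$ function calls per target. Our argument recovers this, with a sum in place of the product of $\ell$ and the logarithm.

**Theorem 2.** *The guarantee of Theorem 1 is achieved by a polynomial time algorithm that tries $O(\log\frac{2kn}{\epsilon})$ targets and makes $O\bigl(\frac n\delta(\ell+\log n)\bigr)$ function calls per target.*

Appendices A.1 and A.2 contain the entire proof of Theorem 1. Theorem 2 is proved in Appendix A.3.

## 2 Comparison with Earlier Proofs

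Anari et al. and Pokutta et al. both work with the average $g=\frac1k\sum_i\min\{f_i,\gamma\}$ and analyze a fixed target in three stages.

**One round.** They first need an approximation theorem for greedy. Anari et al. quote it from Fisher et al., while Pokutta et al. derive a threshold version from a bijection between the computed basis and an optimal one. Another known route transforms an optimal basis into the greedy one by successive exchanges (Sakaue, 2017). We construct neither a bijection nor intermediate bases. We freeze the gains at their values at the *end* of the round and sort $O$ by them. These numbers bound all earlier gains of the same elements from below, so the augmentation axiom compares them directly with the greedy picks.

**Many rounds.** They next apply that theorem to a shifted function in each round and combine the approximation ratios by induction. Here a single quantity is halved $\ell$ times.

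**From the average to the minimum.** Finally, they argue by contradiction that no objective is small. Here this is the inequality $\gamma-f_i(A)\le D(A)$.

The truncation and the search for a target are common to all three proofs.

## A Appendix

### A.1 Proof of Proposition 1

Gains are nonnegative and never increase as $A$ grows, because the same holds for both arguments of each minimum in

$$\Delta_A(e)=\sum_{i\in[k]}\min\bigl\{f_i(A+e)-f_i(A),\ (\gamma-f_i(A))^+\bigr\}.$$

Suppose round $\tau$ starts with $A$ and ends with $A'$. List $O$ as $o_1,\dots,o_m$ so that $\Delta_{A'}(o_1)\ge\dots\ge\Delta_{A'}(o_m)$.

Let $j\le m$. When $|S_\tau|=j-1$, the augmentation axiom says that one of $o_1,\dots,o_j$ is available. Its current gain is at least its gain at $A'$, hence at least $\Delta_{A'}(o_j)$. So the round makes a $j$-th pick, and this pick gains at least $\Delta_{A'}(o_j)$. The gains of all picks in the round add up to $D(A)-D(A')$, and therefore

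$$D(A)-D(A')\ \ge\ \sum_{j=1}^m\Delta_{A'}(o_j)\ \ge\ D(A')-D(A'\cup O)\ =\ D(A').\tag{2}$$

For the second inequality, add $o_1,\dots,o_m$ to $A'$ one at a time: the $j$-th addition gains at most $\Delta_{A'}(o_j)$. The equality holds because $f_i(A'\cup O)\ge\mathrm{OPT}\ge\gamma$ for every $i$. Hence $D(A')\le D(A)/2$. ∎

### A.2 Proof of Theorem 1

Suppose that $(1-\frac\epsilon2)\mathrm{OPT}\le\gamma\le\mathrm{OPT}$. We have $D(\emptyset)\le k\gamma$ and $2^\ell\ge2k/\epsilon$. By Proposition 1, the output $A$ of Algorithm 1 satisfies, for every $i$,

$$f_i(A)\ \ge\ \gamma-D(A)\ \ge\ \gamma-2^{-\ell}k\gamma\ \ge\ \bigl(1-\tfrac\epsilon2\bigr)\gamma\ \ge\ (1-\epsilon)\,\mathrm{OPT}.$$

It remains to list polynomially many targets that include such a $\gamma$. Let $W=\{f_i(\{e\}):i\in[k],\,e\in V\}$. Choose $i$ with $f_i(O)=\mathrm{OPT}$, and put $w^*=\max_{e\in O}f_i(\{e\})\in W$. Since $f_i$ is monotone, submodular and nonnegative,

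$$w^*\le\mathrm{OPT}\le\sum_{e\in O}f_i(\{e\})\le nw^*.\tag{3}$$

Steps of length $\epsilon w^*/2$ starting from $w^*$ therefore meet the interval $[(1-\frac\epsilon2)\mathrm{OPT},\mathrm{OPT}]$. So it suffices to run Algorithm 1 with $\gamma=(1+t\epsilon/2)w$ for all $w\in W$ and all integers $0\le t\le2n/\epsilon$, and return the output with the largest $\min_i f_i$. This takes $O(kn^2/\epsilon)$ runs, each with $O(\ell n^2)$ function calls and independence tests. ∎

### A.3 Implementation improvements: proof of Theorem 2

**Lazy evaluations.** We keep an upper bound $\rho(e)$ on the gain of each element and never reset it between rounds. Let $\eta=\epsilon\gamma/(4n)$.

> **Algorithm 2: Lazy Repeated Greedy**
>
> Set $A\leftarrow\emptyset$ and $\rho(e)\leftarrow k\gamma$ for all $e\in V$. For $\tau=1,\dots,\ell$:
> 1. Set $S_\tau\leftarrow\emptyset$.
> 2. While some available element has $\rho(e)>\eta$:
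>    - take an available $e$ with the largest $\rho(e)$, and set $\rho(e)\leftarrow(1-\delta)\rho(e)$;
>    - if now $\Delta_A(e)\ge\rho(e)$, add $e$ to $S_\tau$ and to $A$.
>
> Return $A=S_1\cup\dots\cup S_\ell$.

With $D(A)$ stored, each iteration of the while loop costs one function call. It also shrinks one bound, and each bound shrinks at most $\lceil\frac1\delta\ln\frac{4kn}\epsilon\rceil$ times in the whole run. Since $2k/\epsilon\le2^\ell$, there are $O(\frac n\delta(\ell+\log n))$ iterations, each taking polynomial time.

Between iterations, $\Delta_A(e)\le\rho(e)$ for all $e$. This holds initially because $D(\emptyset)\le k\gamma$, and gains never increase. After $\rho(e)$ shrinks, either the test fails, or $e$ joins $A$ and its gain becomes zero.

Now let $\gamma\le\mathrm{OPT}$, and define $A,A',o_1,\dots,o_m$ for a round as in A.1. Consider any $j$ with $\Delta_{A'}(o_j)>\eta$. As long as $|S_\tau|<j$, one of $o_1,\dots,o_j$ is available, and its bound is at least $\Delta_{A'}(o_j)>\eta$. So the round makes a $j$-th pick, and this pick gains at least $(1-\delta)\Delta_{A'}(o_j)$. The remaining terms $\Delta_{A'}(o_j)$ add up to at most $n\eta$. Using the last two steps of (2), we get

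$$D(A)-D(A')\ \ge\ (1-\delta)\Bigl(\sum_{j=1}^m\Delta_{A'}(o_j)-n\eta\Bigr)\ \ge\ (1-\delta)\bigl(D(A')-n\eta\bigr).$$

Equivalently, $D(A')-n\eta\le(D(A)-n\eta)/(2-\delta)$. After $\ell$ rounds the deficit is thus at most

$$n\eta+(2-\delta)^{-\ell}k\gamma\ \le\ \tfrac{3}{4}\epsilon\gamma.\tag{4}$$

**Searching for the target.** Say that $\gamma$ *passes* if the output of Algorithm 2 has $\min_i f_i(A)\ge(1-\frac{3\epsilon}4)\gamma$, and *fails* otherwise. By (4), every failing target exceeds $\mathrm{OPT}$. We do not need passing to be monotone in $\gamma$.

Compute $W$ with $n$ function calls, sort it, and append $+\infty$ as a failing entry. The smallest entry passes, by (3). Bisect this list, keeping a passing lower end and a failing upper end, until the ends are consecutive entries $a<b$. Then $w^*\le\mathrm{OPT}<b$, so $w^*\le a$, and (3) gives $\mathrm{OPT}\le na$.

Next start from $[L,U]=[a,na]$ and repeatedly test the midpoint. It replaces $L$ if it passes and $U$ if it fails. Throughout, $L$ passes and $\mathrm{OPT}\le U$. After $\lceil\log_2\frac{4n}\epsilon\rceil$ tests we have $U-L\le\epsilon a/4\le\epsilon L/4$. The set computed for the target $L$ then satisfies

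$$\min_{i\in[k]}f_i(A)\ \ge\ \Bigl(1-\frac{3\epsilon}4\Bigr)L\ \ge\ \frac{1-3\epsilon/4}{1+\epsilon/4}\,\mathrm{OPT}\ \ge\ (1-\epsilon)\,\mathrm{OPT}.$$

The two bisections test $O(\log\frac{2kn}\epsilon)$ targets in total. ∎
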